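# The Approximation Threshold of the Uniform Cost Generalized Vertex Cover Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the uniform cost generalized vertex cover problem a chosen vertex costs $\beta$, and an edge costs $1$, $\alpha$ or $0$ according to whether none, one or both of its ends are chosen. Hassin and Levin found the pairs $(\alpha,\beta)$ for which the problem is NP-hard, and gave a 2-approximation. We prove that all of these cases are APX-hard. We then define an explicit function $r(\alpha)$, which decreases from $r(0)=2$ to $r(\frac12)=1$, and give a randomized $(r(\alpha)+\epsilon)$-approximation algorithm for every $\alpha<\frac12$ and every $\beta$. Under the Unique Games Conjecture, the ratio $r(\alpha)-\epsilon$ is NP-hard to attain on simple graphs once $\beta$ is large enough in terms of $\alpha$ and $\epsilon$. Under this conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, we also show that the best ratio is $2-(2+o(1))\ln\ln\Lambda/\ln\Lambda$ as $\Lambda=\min\{1,\beta\}/\alpha\to\infty$, and we find the best ratio for every family of nonuniform edge costs $d_0\ge d_1\ge d_2\ge0$ with $d_0+d_2\ge2d_1$.

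**Key Words and Phrases:** Vertex cover, semidefinite programming, approximation threshold, complexity classification

## 1. Introduction

An instance of the GENERALIZED VERTEX COVER PROBLEM (GVC) consists of a graph $G=(V,E)$, vertex costs $c(v)\ge0$, and a triple $d_0(e)\ge d_1(e)\ge d_2(e)\ge0$ for each edge. A solution *upgrades* a set $S\subseteq V$. It pays $c(v)$ for each $v\in S$, and $d_i(e)$ for each edge $e$ with exactly $i$ ends in $S$. The total is to be minimized. In the uniform cost problem UGVC$(\alpha,\beta)$, every triple is $(1,\alpha,0)$ and every vertex costs $\beta$. Here $\alpha$ and $\beta$ are fixed rationals.

We write $\bar S=V\setminus S$, $E(T)$ for the set of edges inside $T$, and $\mathrm{vc}(G)$ for the size of a minimum vertex cover. Edges with $d_0=0$ are discarded. For a triple $\mathbf d=(d_0,d_1,d_2)$ let
$$\alpha(\mathbf d)=\frac{2d_1-d_2}{2d_0}\in[0,1],\qquad h(\mathbf d)=d_0-2d_1+d_2=(1-2\alpha(\mathbf d))\,d_0 .$$
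For the triple $(1,\alpha,0)$ we have $\alpha(\mathbf d)=\alpha$.

Hassin and Levin [2006, Theorem 10] proved that UGVC$(\alpha,\beta)$ is polynomial if $\alpha\ge\frac12$, or $\beta\le3\alpha$, or $d(1-\alpha)\le\beta\le(d+1)\alpha$ for an integer $d\ge3$. They proved that it is NP-hard otherwise. They also showed that GVC is polynomial when $h\le0$ on all edges, and gave 2-approximation algorithms for all of GVC (see also Hochbaum [2002]). For $d_1=d_2=0$, Bar-Yehuda et al. [2010] obtained the ratio $2-2/\Delta$ on graphs of maximum degree $\Delta$. Pandey and Punnen [2017] extended the LP rounding to nonmonotone triples, with ratios of at least 2.

A problem is *UG-hard* if it is NP-hard assuming the Unique Games Conjecture (UGC) of Khot [2002]. A proof of the conjecture is given in a recent preprint [OpenAI 2026]; we state the assumption wherever it is used. Vertex cover is UG-hard to approximate within $2-\epsilon$ [Khot and Regev 2008]. For maximum degree $\Delta$, the ratio $2-(2+o(1))\ln\ln\Delta/\ln\Delta$ of Halperin [2002] is matched by the hardness result of Austrin et al. [2011].

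For weighted constraint problems, Raghavendra [2008] showed that a semidefinite relaxation is optimal under the UGC, but his theorem gives no formula for the ratio. The closest explicit thresholds are those of Brakensiek et al. [2024] for MAX 2-SAT and its restrictions. One of these is a maximization form of vertex cover. Their analysis uses interval arithmetic for each of the constants.

**1.1. OUR RESULTS.** Let $\phi$ and $\Phi$ be the standard normal density and distribution function. For standard normal $X,Y$ with correlation $\rho$, put
$$\Gamma_\rho(x,y)=\Pr[X\le\Phi^{-1}(x),\ Y\le\Phi^{-1}(y)],\qquad\Gamma_\rho(x)=\Gamma_\rho(x,x).$$
For $1\le R\le2$ let
$$\theta_R(\mu)=\max\{0,\,1-R(1-\mu)\},\qquad g(R)=\max_{0\le\mu\le1/2}\Gamma_{-\mu/(1-\mu)}\big(\theta_R(\mu)\big).$$
For $0\le\alpha\le\frac12$, define $r(\alpha)$ as the unique $R\in[1,2]$ with
$$(1-2\alpha)\,g(R)=2\alpha\,(R-1).\tag{1}$$
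For orientation, $r(\frac14)\approx1.04$, $r(\frac1{10})\approx1.11$ and $r(\frac1{100})\approx1.27$. These numerical values are not used in the proofs.

We strengthen the classification of Hassin and Levin in two ways. First, each of its NP-hard cases is APX-hard. Second, the ratio 2 can be replaced by $r(\alpha)+\epsilon$ for all $\beta$, using randomization, and under the UGC no smaller function of $\alpha$ will do. Under the UGC and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, we also determine the second-order term of the best ratio as $\min\{1,\beta\}/\alpha\to\infty$, and the best ratio for every family of triples with $h\ge0$. Theorem 15 collects the statements.

The algorithm is a threshold rounding in the sense of Lewin et al. [2002], with rounding probabilities linear in the biases as in Austrin [2007] and Raghavendra and Tan [2012]. The idea that the worst configurations should be symmetric and extreme comes from the work of Lewin et al. and of Austrin on MAX 2-SAT. Our main step, Theorem 12, proves this for the present rounding, analytically and for all $R\in[1,2]$ at once. The matching lower bound starts from a reduction of Austrin et al. [2011], in the form given by Austrin and Stanković [2019].

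## 2. The Complexity of Approximating UGVC

If every edge has the triple $\mathbf d$ and every vertex costs $\beta$, then the cost of $S$ is
$$\beta|S|+d_2|E|+(d_1-d_2)\sum_{v\in\bar S}\deg v+h(\mathbf d)\,|E(\bar S)|.\tag{2}$$
All the UGVC instances constructed below are simple graphs.

**2.1. APX-HARDNESS.** We use the following known fact. For some $\epsilon_0>0$, it is NP-hard to approximate within $1+\epsilon_0$ the size of a minimum vertex cover of a 3-regular graph [Chlebík and Chlebíková 2006]. The same holds for the size of a maximum cut ([Berman and Karpinski 1999]; see Jerrum [2026, Lemma 1]).

**LEMMA 1.** *Let $\alpha<\frac12$, $\beta>0$ and $k=\lceil\beta/(1-2\alpha)\rceil$. Let $G$ have maximum degree $\Delta$. Replace each vertex by $k$ copies and each edge by $K_{k,k}$. The optimum of UGVC$(\alpha,\beta)$ on the new graph lies between $k\beta\,\mathrm{vc}(G)$ and $(1+k\alpha\Delta/\beta)\,k\beta\,\mathrm{vc}(G)$.*

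PROOF. The copies of a vertex are nonadjacent and have the same neighbors, so some optimal solution treats them alike. Upgrading the copies of $S$ costs
$$k\beta|S|+k^2\alpha\sum_{v\in\bar S}\deg_G v+k^2(1-2\alpha)|E(\bar S)|.$$
This is at least $k\beta(|S|+|E(\bar S)|)\ge k\beta\,\mathrm{vc}(G)$. If $S$ is a minimum vertex cover, the last term vanishes and $\sum_{v\in\bar S}\deg_Gv\le\Delta|S|$. ∎

In particular, UGVC$(0,\beta)$ is as hard to approximate as vertex cover for every $\beta>0$.

**LEMMA 2.** *If $0<\alpha<\frac12$ and $d\alpha<\beta<d(1-\alpha)$ for an integer $d\ge3$, then UGVC$(\alpha,\beta)$ is NP-hard to approximate within some ratio greater than 1.*

PROOF. For a 3-regular graph $G$, let $Q_s(G)=\min_S\,(s|S|+|E(\bar S)|)$. Then:

- If $0<s\le1$, then $Q_s=s\,\mathrm{vc}(G)$.
- If $2\le s<3$, then $Q_s=|E|-(3-s)(|V|-\mathrm{vc}(G))$. Indeed, $|E(\bar S)|=|E|-3|S|+|E(S)|$, so some optimal $S$ is independent.
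- If $s=\frac32$, then $Q_s$ is $|E|$ minus half the size of a maximum cut.

Call these values of $s$ *hard*. The minimum cover and the maximum cut both have size at least $|V|/2$. It therefore suffices to build an instance of size $O(|V|)$ whose optimum is a known constant plus a fixed positive multiple of $Q_s(G)$, for a hard $s$.

Put $h=1-2\alpha$. By (2), the cost of $S$ in any graph is $2\alpha$ times the number of edges, plus
$$h\Big(\sum_{v\in S}\tau(v)+|E(\bar S)|\Big),\qquad\tau(v)=\frac{\beta-\alpha\deg v}{h}.$$
Let $\tau=(\beta-d\alpha)/h\in(0,d)$. We use the leaves and stars of Hassin and Levin [2006, Lemmas 8 and 9]. Take a graph $H$ and integers $0\le k(v)\le d-\deg_Hv$, all zero unless $\tau>1$. Attach $k(v)$ new leaves to $v$. Then raise its degree to $d$ by joining it to the centers of new stars, each with $\lceil\beta/\alpha\rceil$ leaves of its own.

A center $z$ has $\tau(z)\le0$, so we may assume that it is upgraded. Its own leaves then contribute a constant. A leaf $z$ attached to $v$ has $\tau(z)\ge\tau>1$, so we may assume that it is not upgraded. Hence, up to a known constant, the optimum is $h$ times
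$$\min_{S\subseteq V(H)}\ \sum_{v\in S}(\tau-k(v))+|E_H(\bar S)|.\tag{3}$$

First take $H=G$ and a constant $k$, so that (3) is $Q_{\tau-k}(G)$. For $d\ge4$, choose $k=\lceil\tau\rceil-1$ if $\tau\le d-2$, choose $k=d-4$ if $d-2<\tau<d-1$, and choose $k=d-3$ otherwise. In each case $\tau-k$ is hard. For $d=3$, the choice $k=0$ works unless $1<\tau<2$ and $\tau\ne\frac32$.

In the remaining case, obtain $H$ by subdividing every edge of $G$ twice, and let $k=0$ on the old vertices. We minimize over the two new vertices of an edge, given that $0$, $1$ or $2$ of its old ends are not upgraded.

- If $\tau>\frac32$, set $k=1$ on the new vertices. The three minima are $\tau-1$, $\tau-1$ and $2(\tau-1)$. So (3) is a constant plus $(\tau-1)Q_s(G)$, where $s=\tau/(\tau-1)\in(2,3)$.
- If $\tau<\frac32$, set $k=0$. The three minima are $1$, $\tau$ and $1+\tau$. So (3) is a constant plus $(2-\tau)Q_s(G)$, where $s=(3-2\tau)/(2-\tau)\in(0,1)$. ∎

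**2.2. THE FUNCTION $r$.** We recall some standard facts. Let $|\rho|<1$, $t_i=\Phi^{-1}(x_i)$, $z_1=(t_2-\rho t_1)/\sqrt{1-\rho^2}$ and $z_2=(t_1-\rho t_2)/\sqrt{1-\rho^2}$. For $i=1,2$,
$$\frac{\partial\Gamma_\rho(x_1,x_2)}{\partial x_i}=\Phi(z_i),\qquad\frac{\partial\Gamma_\rho(x_1,x_2)}{\partial\rho}=\frac{\phi(t_i)\phi(z_i)}{\sqrt{1-\rho^2}}.\tag{4}$$
On the diagonal, with $a=\sqrt{(1-\rho)/(1+\rho)}$,
$$\Gamma_\rho'(x)=2\Phi\big(a\,\Phi^{-1}(x)\big),\qquad\Gamma_\rho(1-x)=1-2x+\Gamma_\rho(x).\tag{5}$$
Thus $\Gamma_\rho(x)$ is nondecreasing and convex. These properties and the second identity also hold for $\rho=-1$. Finally, the inequality of Gebelein [1941] gives
$$|\Gamma_\rho(x_1,x_2)-x_1x_2|\le|\rho|\sqrt{x_1(1-x_1)x_2(1-x_2)}.\tag{6}$$

**LEMMA 3.** *Equation (1) defines a continuous, strictly decreasing function with $r(0)=2$ and $r(\frac12)=1$. As $\alpha\to0$,*
$$r(\alpha)=2-(2+o(1))\frac{\ln\ln(1/\alpha)}{\ln(1/\alpha)}.$$

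PROOF. The function $g$ is continuous and nonincreasing, and $g(2)=0$. For $R<2$, any $\mu\in(1-1/R,\frac12)$ shows that $g(R)>0$. Equation (1) reads $2\alpha=g(R)/(g(R)+R-1)$, and the right side decreases strictly from 1 to 0. This proves the first claim.

Write $R=2-\eta$ and $\mu=\frac12-x$. For $\rho=-\mu/(1-\mu)$ we have $a^2=1/(2x)$, and $\theta=\theta_R(\mu)=\max\{0,\eta/2-Rx\}$. Only $0<x<\eta/(2R)$ gives a positive value. For such $x$, (5) yields
$$\theta\,\Phi\big(a\Phi^{-1}(\theta/2)\big)\le\Gamma_\rho(\theta)\le2\theta\,\Phi\big(a\Phi^{-1}(\theta)\big).$$
Recall that $\ln\Phi(-s)\sim-s^2/2$ as $s\to\infty$, and hence $\Phi^{-1}(y)^2\sim2\ln(1/y)$ as $y\to0$. Use the upper bound with $a^2\ge R/\eta$ and $\theta\le\eta/2$. Use the lower bound with $x=(1-\epsilon)\eta/(2R)$, for arbitrarily small fixed $\epsilon$. Together they give
$$\ln(1/g(2-\eta))\sim2\eta^{-1}\ln(1/\eta)\qquad(\eta\to0).$$
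By (1), $g(r(\alpha))\sim2\alpha$. Solving for $\eta$ proves the second claim. ∎

**2.3. TIGHT LOWER BOUNDS.** A *weighted graph* is a symmetric nonnegative matrix $W$, indexed by a set $U$, whose entries sum to 1. For $f:U\to[0,1]$ put
$$w(f)=\sum_{u,v}W(u,v)f(u),\qquad W(f)=\sum_{u,v}W(u,v)f(u)f(v).$$

**LEMMA 4** [Austrin et al. 2011; Austrin and Stanković 2019]. *Fix a rational $\mu\in(0,\frac12)$ and $\eta>0$, and let $\rho=-\mu/(1-\mu)$. Given a weighted graph, it is UG-hard to distinguish between the following cases.*

- *Yes: some $f:U\to\{0,1\}$ has $w(f)=\mu$ and $W(f)\le\eta$.*
- *No: every $f:U\to[0,1]$ has $W(f)\ge\Gamma_\rho(w(f))-\eta$.*

PROOF. For 0/1-valued functions this is Theorem 3.1 of Austrin and Stanković [2019], with $q=\mu$. To pass to fractional $f$, round its values independently. The expected value of $W(\cdot)$ grows by at most the trace of $W$. The expected value of $\Gamma_\rho(w(\cdot))$ does not drop, by convexity. So it suffices to check that their construction has small trace.

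Each vertex of that construction carries a string in $\{0,1\}^K$, where $K$ is the number of labels of the unique game. Up to permutations of the coordinates, the two strings on a random edge are $\mu$-biased, with correlation $\rho$ independently in each coordinate. Opposite a 0 of the first string, the second has a 1 with probability $|\rho|\in(0,1)$. A loop requires the second string to take one prescribed value. Hence the trace is at most
$$\big(\mu+(1-\mu)\max\{|\rho|,1-|\rho|\}\big)^K.$$
A random labeling satisfies a $1/K$ fraction of the constraints in expectation. So $K$ tends to infinity as the soundness of the game tends to zero, and the trace tends to zero. ∎

The next lemma removes the weights and prescribes the degree. Its first step is the zig-zag product of Reingold et al. [2002].

**LEMMA 5.** *For every $\eta>0$ there is $D_0$ such that the following holds for every fixed real $D\ge D_0$. From a rational weighted graph $W$ one can compute, in polynomial time, a simple graph $G$ on some number $n$ of vertices, with all degrees in $[(1-\eta)D,D]$, that has the following property. Say that $T\subseteq V(G)$ matches $f:U\to[0,1]$ if*
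$$\Big|\frac{|T|}{n}-w(f)\Big|\le\eta\quad\text{and}\quad\Big|\frac{2|E(T)|}{nD}-W(f)\Big|\le\eta.$$
*Then every $T$ matches some $f$, and every 0/1-valued $f$ is matched by some $T$.*

PROOF. Let $\xi=\eta/10$ and $N=\lceil|U|^2/\xi\rceil$. Let $M(u,v)=\lceil NW(u,v)\rceil$, and let $m$ be the sum of these entries. The entries of $M/m$ and $W$ differ by at most $2\xi$ in total.

Create $m$ *ports* $(u,v,i)$, where $1\le i\le M(u,v)$. The ports with first coordinate $u$ form the *cloud* of $u$. Let $\Pi$ be the permutation matrix that exchanges $(u,v,i)$ with $(v,u,i)$, and let $J$ be the matrix that averages over each cloud.

Place an expander on every cloud. This gives a symmetric nonnegative integer matrix $B$ with row sums $b$ and $\|B/b-J\|\le\xi$, where $b$ depends only on $\xi$. (For example, add loops to the expanders of Dinur [2007, Lemma 2.1], which exist in all sizes, and take a power.) The matrix $A=B\Pi B$ is symmetric, has row sums $b^2$, and satisfies $\|A/b^2-J\Pi J\|\le2\xi$. Hence, if a $[0,1]$-valued function $f'$ on the ports has cloud averages $f$, then
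$$\Big|\frac{f'^{\top}Af'}{mb^2}-\frac{f^\top Mf}{m}\Big|\le2\xi.\tag{7}$$

Let $P$ be the largest prime not exceeding $D/b^2$. By the prime number theorem, $b^2P/D\to1$ as $D\to\infty$. In particular we may assume $P>b^2$. For $1\le j\le b^2$, let $X_j$ be the 0/1 matrix on $\mathbb F_P^2$ with $X_j(x,y)=1$ exactly when $x_2+y_2=x_1y_1+j$. These matrices are symmetric, have row sums $P$, and have disjoint supports.

The entry $X_j^2(x,x')$ is $P$ if $x=x'$, is $1$ if $x_1\ne x_1'$, and is $0$ otherwise. So the eigenvalues of $X_j^2$ orthogonal to the constant vector are $0$ and $P$. It follows that $X_j/P$ is within $P^{-1/2}$ of the averaging matrix in norm.

Replace each entry $t$ of $A$ by the block $X_1+\dots+X_t$. The result $\hat A$ is a symmetric 0/1 matrix of order $n=mP^2$ with row sums $b^2P$. Deleting its diagonal gives the adjacency matrix of $G$.

Given $T$, let $f'$ record the density of $T$ over each port, and let $f$ be the cloud averages of $f'$. Then $|T|/n$ is within $2\xi$ of $w(f)$. Also, $1_T^\top\hat A1_T/(nb^2P)$ is within $P^{-1/2}$ of $f'^\top Af'/(mb^2)$. The diagonal contributes at most $1/(b^2P)$. By (7), $T$ matches $f$ when $D$ is large in terms of $\eta$. Every 0/1-valued $f$ arises in this way, by letting $T$ consist of whole clouds. ∎

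In the next proof we choose the vertex cost by a tangency condition, as Austrin [2007] and Brakensiek et al. [2024] do for the weights of their hard distributions.

**LEMMA 6.** *Let $\alpha(\mathbf d)<\frac12$ and $1<R<r(\alpha(\mathbf d))$. For every sufficiently large fixed $\beta$, it is UG-hard to approximate GVC within $R$ on simple graphs in which all edges have the triple $\mathbf d$ and all vertices cost $\beta$.*

PROOF. Put $h=h(\mathbf d)>0$. Since $R<r(\alpha(\mathbf d))$, we have $h\,g(R)>(R-1)(2d_1-d_2)$. By continuity there is a rational $\mu\in(0,\frac12)$ such that, with $\rho=-\mu/(1-\mu)$ and $\theta=\theta_R(\mu)$,
$$h\,\Gamma_\rho(\theta)>(R-1)(2d_1-d_2).\tag{8}$$
In particular $\theta>0$, so $\theta=R\mu-(R-1)$. Define
$$\lambda=2(d_1-d_2)+h\,\Gamma_\rho'(\theta)>0,\qquad\Psi(x)=\lambda(1-x)+d_2+2(d_1-d_2)x.$$
The convex function $\Psi+h\Gamma_\rho$ has derivative zero at $\theta$, so it is minimized there. Since $\Psi$ is affine and $\Psi(1)=2d_1-d_2$, inequality (8) gives
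$$\min_x\big(\Psi(x)+h\Gamma_\rho(x)\big)=R\Psi(\mu)-(R-1)\Psi(1)+h\Gamma_\rho(\theta)>R\Psi(\mu).\tag{9}$$

Apply Lemma 4, and then Lemma 5 with $D=2\beta/\lambda$. If $\bar S$ matches $f$, then by (2) the cost of $S$, divided by $nD/2$, is
$$\Psi(w(f))+hW(f)+O(\eta).$$
The implied constant does not depend on $\beta$. In the Yes case the normalized optimum is at most $\Psi(\mu)+O(\eta)$. In the No case it is at least the left side of (9) minus $O(\eta)$. For small enough $\eta$ the ratio of these bounds exceeds $R$. The only condition on $\beta$ is $2\beta/\lambda\ge D_0$. ∎

**LEMMA 7.** *Let $\alpha>0$ and $\Lambda=\min\{1,\beta\}/\alpha$. It is UG-hard, under randomized reductions, to approximate UGVC$(\alpha,\beta)$ within $2-(2+o(1))\ln\ln\Lambda/\ln\Lambda$ as $\Lambda\to\infty$.*

PROOF. Austrin et al. [2011] prove this bound, with $\Delta$ in place of $\Lambda$, for vertex cover in graphs of maximum degree $\Delta$. Apply Lemma 1 with $\Delta=\lfloor\Lambda/\ln\Lambda\rfloor$. For $\Lambda\ge4$ we have $k\alpha/\beta\le\alpha/(1-2\alpha)+\alpha/\beta\le3/\Lambda$. So the reduction loses a factor of at most $1+3/\ln\Lambda$, which the $o(1)$ term absorbs. ∎

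The first two lemmas cover the whole NP-hard region.

**THEOREM 8.** *Outside the three polynomial cases of Hassin and Levin, UGVC$(\alpha,\beta)$ is NP-hard to approximate within some ratio greater than 1, even on simple graphs.*

PROOF. We have $\alpha<\frac12$ and $\beta>3\alpha$. If $\alpha=0$, use Lemma 1. Otherwise choose the integer $d\ge3$ with $d\alpha<\beta\le(d+1)\alpha$. The third polynomial case fails, so $\beta<d(1-\alpha)$ and Lemma 2 applies. ∎

## 3. Approximation Algorithms

Throughout this section $R\in[1,2]$ is fixed and $\delta=R-1$.

**3.1. A SEMIDEFINITE RELAXATION.** The variables are a unit vector $v_0$ and a vector $v_i$ for each vertex $i$. Write $\mu_i=v_0\cdot v_i$ and $p_{ij}=v_i\cdot v_j$. The program **GVCSDP** is
$$\min\ \sum_{i\in V}c(i)(1-\mu_i)+\sum_{e=\{i,j\}\in E}C_e,$$
where, with the costs of the edge $e$,
$$C_e=d_2+(d_1-d_2)(\mu_i+\mu_j)+h\,p_{ij},$$
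subject to $\|v_i\|^2=\mu_i$ for every vertex and
$$\max\{0,\mu_i+\mu_j-1\}\le p_{ij}\le\min\{\mu_i,\mu_j\}\tag{10}$$
for every edge. Setting $v_i=0$ on $S$ and $v_i=v_0$ on $\bar S$ shows that this is a relaxation.

Let $\sigma_i=\sqrt{\mu_i(1-\mu_i)}$ and $\theta_i=\theta_R(\mu_i)$. The algorithm has three steps.

1. Solve **GVCSDP**.
2. Let $u_i=(v_i-\mu_iv_0)/\sigma_i$. If $\sigma_i=0$, let $u_i$ be a new unit vector orthogonal to all the others.
3. Draw a standard Gaussian vector $Z$, and upgrade each vertex $i$ with $Z\cdot u_i>\Phi^{-1}(\theta_i)$.

Vertex $i$ is left out with probability $\theta_i$. Both $i$ and $j$ are left out with probability $\Gamma_\rho(\theta_i,\theta_j)$, where $\rho=u_i\cdot u_j$. The definition of $\theta_R$ gives
$$\theta_i\le\mu_i,\qquad1-\theta_i\le R(1-\mu_i),\qquad\theta_i(1-\theta_i)\le R\sigma_i^2.\tag{11}$$

**3.2. THE WORST CONFIGURATIONS.** A *configuration* is a triple $(\mu_1,\mu_2,p)$ satisfying (10). Equivalently, it describes two 0/1 random variables with means $\mu_1,\mu_2$ whose product has mean $p$. Their correlation $\rho$ satisfies $p=\mu_1\mu_2+\rho\sigma_1\sigma_2$; we take $\rho=0$ if $\sigma_1\sigma_2=0$. Put
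$$F(\mu_1,\mu_2,p)=\Gamma_\rho(\theta_1,\theta_2)-Rp.$$
We will show that $F\le g(R)$. We begin with an inequality in one dimension.

**LEMMA 9.** *Let $\omega(t)=\Phi(t)\Phi(-t)/\phi(t)$. For all $t_1>t_2$,*
$$\Phi(t_1)-\Phi(t_2)\le(t_1-t_2)\sqrt{\omega(t_1)\omega(t_2)}.$$

PROOF. Let $H(t)=\phi(t)/\Phi(-t)$. A standard normal variable conditioned to exceed $t$ has variance $1+tH(t)-H(t)^2>0$. Hence $H(t)<(t+\sqrt{t^2+4})/2$, which is the bound of Birnbaum [1942]. Consequently
$$1/\omega(t)=H(t)+H(-t)<\sqrt{t^2+4}.$$
Let $\ell=t_1-t_2$, and let $A$ be the average of $\phi$ on $[t_2,t_1]$. It suffices to show that
$$Q:=A^4(t_1^2+4)(t_2^2+4)=\big(A^2(t_1t_2+4)\big)^2+4A^2(A\ell)^2$$
is at most 1. Note that $A^2\le1/(2\pi)$ and $A\ell\le1$.

Suppose first that $t_1t_2\ge0$. By symmetry assume $x:=t_2\ge0$. Then $A\le\phi(x)$, $A\ell\le\Phi(-x)\le\frac12$ and $x\Phi(-x)\le\phi(x)$. Therefore
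$$A^2(t_1t_2+4)=A^2(x^2+4)+Ax(A\ell)\le\phi(x)^2(x^2+5)\le\frac5{2\pi},$$
and $Q\le\frac{25}{4\pi^2}+\frac1{2\pi}<1$.

Now suppose that $t_1t_2<0$. Then $t_1t_2\ge-\ell^2/4$, so $A^2|t_1t_2+4|\le\max\{4A^2,\frac14\}$. If $\ell\ge3$, then $A\le\frac13$ and $Q\le(\frac49)^2+\frac49<1$. If $\ell<3$, then $A\ell\le2\Phi(\frac32)-1<0.9$ and $Q\le\frac4{\pi^2}+\frac{1.62}\pi<1$. ∎

Next we move the two means together, keeping their sum and $p$ fixed. Brakensiek et al. [2024] use this deformation near their extremal configurations. For our rounding it is monotone on the whole relevant range.

**LEMMA 10.** *Suppose that a configuration has $-1<\rho<0$ and $\theta_1,\theta_2>0$. Let $\mu=(\mu_1+\mu_2)/2$. Then $(\mu,\mu,p)$ is a configuration with negative correlation, and $F(\mu_1,\mu_2,p)\le F(\mu,\mu,p)$.*

PROOF. Write $\mu_1=\mu+x$ and $\mu_2=\mu-x$ with $x\ge0$, and decrease $x$ to 0. Condition (10) is preserved, and so is $0<\theta_i<1$. The correlation stays negative, because $\mu_1\mu_2$ increases. It never reaches $-1$: that happens exactly when $p=0$ and $\mu=\frac12$, and this condition does not involve $x$. So it suffices to show that $dF/dx\le0$ for $x>0$. Primes denote derivatives in $x$.

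Direct differentiation and the inequality between the arithmetic and geometric means give
$$(\sigma_1\sigma_2)'=-2x\,\frac{\mu_1\mu_2+(1-\mu_1)(1-\mu_2)}{2\sigma_1\sigma_2}\le-2x.$$
Differentiating $p=\mu_1\mu_2+\rho\sigma_1\sigma_2$ and using $\rho<0$, we get
$$\rho'\sigma_1\sigma_2=2x-\rho(\sigma_1\sigma_2)'\le2x(1+\rho).\tag{12}$$

Let $t_i=\Phi^{-1}(\theta_i)$, let $z_i$ be as in (4), and put $\kappa=(1+\rho)/\sqrt{1-\rho^2}$. Then $z_2-z_1=\kappa(t_1-t_2)>0$. Since $\phi$ is log-concave, its average on an interval is at least the geometric mean of its values at the ends. Thus
$$\Phi(z_2)-\Phi(z_1)\ge\kappa(t_1-t_2)\sqrt{\phi(z_1)\phi(z_2)}.\tag{13}$$
Taking the geometric mean of the two expressions for $\partial\Gamma_\rho/\partial\rho$ in (4), we have
$$F'=-R\big(\Phi(z_2)-\Phi(z_1)\big)+\rho'\,\frac{\sqrt{\phi(t_1)\phi(t_2)\phi(z_1)\phi(z_2)}}{\sqrt{1-\rho^2}}.$$
By (12) and (13),
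$$F'\le\kappa\sqrt{\phi(z_1)\phi(z_2)}\left(-R(t_1-t_2)+\frac{2x\sqrt{\phi(t_1)\phi(t_2)}}{\sigma_1\sigma_2}\right).$$
Now $2x=(\theta_1-\theta_2)/R$, and $R\sigma_1\sigma_2\ge\sqrt{\theta_1(1-\theta_1)\theta_2(1-\theta_2)}$ by (11). So the second term in the parentheses is at most $(\theta_1-\theta_2)/\sqrt{\omega(t_1)\omega(t_2)}$. By Lemma 9 this is at most $t_1-t_2$. Since $R\ge1$, we conclude that $F'\le0$. ∎

**LEMMA 11.** *Every configuration $(\mu,\mu,p)$ with $\rho\le0$ has $F\le g(R)$.*

PROOF. Put $p(\mu,\rho)=\mu^2+\rho\mu(1-\mu)$. Consider the continuous function
$$f(\mu,\rho)=\Gamma_\rho(\theta_R(\mu))-R\,p(\mu,\rho)$$
on the compact set of $(\mu,\rho)\in[0,1]\times[-1,0]$ with $p(\mu,\rho)\ge\max\{0,2\mu-1\}$. Suppose that its maximum exceeds $g(R)\ge0$.

We first show that the maximum is attained with $\mu\le\frac12$. Let $\mu>\frac12$ and $q=1-\mu$. The point $(q,\rho)$ is in the domain, because $p(q,\rho)=p(\mu,\rho)-(2\mu-1)$. Extend $\Gamma_\rho$ by zero to negative arguments; it remains convex. By (5),
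$$f(\mu,\rho)-f(q,\rho)=\Gamma_\rho(Rq)-\Gamma_\rho(Rq-\delta)-\delta.$$
Since $Rq\le(1+\delta)/2$, convexity and (5) give
$$\Gamma_\rho(Rq)-\Gamma_\rho(Rq-\delta)\le\Gamma_\rho\big(\tfrac{1+\delta}2\big)-\Gamma_\rho\big(\tfrac{1-\delta}2\big)=\delta.$$
Hence $f(\mu,\rho)\le f(q,\rho)$.

Take a maximizer with $\mu\le\frac12$, and write $\theta=\theta_R(\mu)$ and $\sigma^2=\mu(1-\mu)$. Since $f>0$, we have $\theta>0$, and thus $\mu>0$. Also $\rho<0$, because $f(\mu,0)=\theta^2-R\mu^2\le0$. If $p=0$, then $\rho=-\mu/(1-\mu)$ and $f\le g(R)$ by definition. So $p>0$, which implies $\rho>-1$. The maximizer is therefore an interior point at which $f$ is smooth.

Let $t=\Phi^{-1}(\theta)$ and let $a$ be as in (5). By (4), the condition $\partial f/\partial\rho=0$ says that $\phi(t)\phi(at)=R\sigma^2\sqrt{1-\rho^2}$. Using this and (5), we find
$$\frac{\partial^2f}{\partial\mu^2}=\frac{2R^2a\,\phi(at)}{\phi(t)}-2R(1-\rho)=2R(1-\rho)\left(\frac{R^2\sigma^2}{\phi(t)^2}-1\right).$$
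The number $\phi(t)$ is the covariance of a standard normal variable $X$ with the indicator of $X>t$. By the strict Cauchy–Schwarz inequality and (11), $\phi(t)^2<\theta(1-\theta)\le R^2\sigma^2$. So the second derivative is positive, which is impossible at an interior maximum. ∎

**THEOREM 12.** *For every $R\in[1,2]$, every configuration satisfies $F\le g(R)$.*

PROOF. If some $\theta_i$ is zero, then $F\le0$. If $\rho=-1$, then $\Gamma_\rho(\theta_1,\theta_2)=\max\{0,\theta_1+\theta_2-1\}\le p$, so $F\le0$. If $\rho\ge0$, then (6) and (11) give
$$\Gamma_\rho(\theta_1,\theta_2)\le\mu_1\mu_2+\rho R\sigma_1\sigma_2\le Rp,$$
and again $F\le0$. In the remaining case apply Lemmas 10 and 11. ∎

**3.3. THE APPROXIMATION RATIO.**

**THEOREM 13.** *Fix $0\le\alpha\le\frac12$ and $\epsilon>0$. Consider GVC instances with arbitrary vertex costs in which every triple has $\alpha(\mathbf d)\ge\alpha$. There is a randomized polynomial-time algorithm whose expected ratio is*

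1. *at most $r(\alpha)+\epsilon$, if every triple also has $\alpha(\mathbf d)\le\frac12$;*
2. *at most $\max\{r(\alpha),\frac54\}+\epsilon$, in general.*

PROOF. Run the algorithm with $R=r(\alpha)$ in the first case and $R=\max\{r(\alpha),\frac54\}$ in the second. We show that the expected cost of each vertex and each edge is at most $R$ times its term in **GVCSDP**. For vertices this is (11).

Take an edge $e=\{1,2\}$ with triple $\mathbf d$ and configuration $(\mu_1,\mu_2,p)$, where $\mu_1\ge\mu_2$. Put $\alpha_e=\alpha(\mathbf d)$. Its expected cost is
$$\hat C_e=d_2+(d_1-d_2)(\theta_1+\theta_2)+h\,\Gamma_\rho(\theta_1,\theta_2).$$
If $\theta_2=0$, then
$$C_e-\hat C_e=(d_1-d_2)(\mu_1-\theta_1+\mu_2-p)+(d_0-d_1)p\ge0.$$
Otherwise $\theta_i=R\mu_i-\delta$ for both ends, and so
$$\hat C_e-RC_e=hF-\delta(2d_1-d_2)=d_0\big((1-2\alpha_e)F-2\alpha_e\delta\big).\tag{14}$$

Suppose that $\alpha_e\le\frac12$. Then $R\ge r(\alpha)\ge r(\alpha_e)$, so $(1-2\alpha_e)g(R)\le2\alpha_e\delta$. By Theorem 12, (14) is nonpositive.

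Suppose that $\alpha_e>\frac12$, so that $\delta\ge\frac14$. Since $\alpha_e\le1$, it suffices to show that $-F\le2\delta$. If $\rho\le0$, then (6) and (11) give
$$-F\le R\mu_1\mu_2-\theta_1\theta_2=\delta\big(1-R(1-\mu_1)(1-\mu_2)\big)\le\delta.$$
If $\rho>0$, then $\Gamma_\rho(\theta_1,\theta_2)\ge\theta_1\theta_2$ and $Rp\le R\mu_2=\theta_2+\delta$. Hence
$$-F\le\delta+\theta_2(1-\theta_1)\le\delta+\tfrac14\le2\delta.$$

It remains to account for finite precision. If the optimum is zero, the 2-approximation algorithm finds an optimal solution. Otherwise the optimum is at least the smallest positive cost in the input. Solving the relaxation and sampling $Z$ with polynomially many bits then adds at most $\epsilon$ to the ratio. ∎

When $\beta$ is small, a truncation improves the guarantee.

**LEMMA 14.** *Let $\alpha>0$ and $\Lambda=\min\{1,\beta\}/\alpha\ge2$. For every $\epsilon>0$, UGVC$(\alpha,\beta)$ has a randomized polynomial-time algorithm with expected ratio $r(1/(\Lambda+1))+\epsilon$.*

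PROOF. Replace $d_0=1$ by $\min\{1,\alpha+\beta\}$. This does not increase the optimum. The new triple has $1/(\Lambda+1)\le\alpha(\mathbf d)\le1/\Lambda$, so Theorem 13(1) applies.

If $d_0$ was changed, modify the solution by repeatedly upgrading an end of an edge that has no upgraded end. Each step costs $\beta$ and saves at least $\beta$ in the new instance. The final solution is a vertex cover, so its cost is the same in both instances. ∎

Define the *threshold* of a problem as the infimum of the expected ratios of randomized polynomial-time algorithms for it. Let $\mathrm{thr}(\alpha,\beta)$ be the threshold of UGVC$(\alpha,\beta)$. The two sections combine as follows.

**THEOREM 15.** *Let $0\le\alpha<\frac12$.*

1. *UGVC$(\alpha,\beta)$ is APX-hard whenever it is outside the polynomial cases of Hassin and Levin, and $\mathrm{thr}(\alpha,\beta)\le r(\alpha)$ for every $\beta$.*

*If the UGC holds and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, then also:*

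2. $\displaystyle\sup_\beta\mathrm{thr}(\alpha,\beta)=\lim_{\beta\to\infty}\mathrm{thr}(\alpha,\beta)=r(\alpha)$.
3. *Uniformly in $\alpha,\beta>0$, as $\Lambda=\min\{1,\beta\}/\alpha\to\infty$,*
$$\mathrm{thr}(\alpha,\beta)=2-(2+o(1))\frac{\ln\ln\Lambda}{\ln\Lambda}.$$
4. *Let $\mathcal D$ be a set of rational triples with $\inf_{\mathbf d\in\mathcal D}\alpha(\mathbf d)=\alpha$. Suppose that $d_0+d_2\ge2d_1$ for all of them, or that $r(\alpha)\ge\frac54$. Then GVC with triples from $\mathcal D$ and arbitrary vertex costs has threshold exactly $r(\alpha)$.*

PROOF. Part 1 follows from Theorems 8 and 13. By Markov's inequality and repetition, an expected ratio can be attained with high probability, up to any fixed $\epsilon$. So the hardness results of Section 2 bound the thresholds from below. Part 2 follows from part 1 and Lemma 6. Part 3 follows from Lemmas 3, 7 and 14. In part 4 the upper bound is Theorem 13. For the lower bound, apply Lemma 6 to triples of $\mathcal D$ with $\alpha(\mathbf d)\to\alpha$, and use the continuity of $r$. ∎

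If the infimum in part 4 is $\frac12$ or more, then $h\le0$ on all edges and the problem is polynomial.

## 4. Concluding Remarks

Theorem 15 does not give the exact value of $\mathrm{thr}(\alpha,\beta)$ for a fixed hard pair with $\alpha>0$. For $\beta=\frac32$ the problem contains MAX CUT on 3-regular graphs, up to an affine change of the objective, so an exact answer would probably need new methods. It would be interesting to find the rate of convergence in part 2. The bounded-degree techniques of Ghosh [2026] may help here.

A second question concerns families that contain triples with both signs of $h$ and have $r(\alpha)<\frac54$. Under the assumptions of Theorem 15, their threshold lies between $r(\alpha)$ and $\frac54$. We do not know its value.
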